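# The Exact Worst-Case Cost of a Finite Coupling Width for Nonbinary SC-LDPC Codes on the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary erasure channel, regular spatially coupled low-density parity-check (SC-LDPC) codes over the general linear group reach the potential threshold as the coupling width $w$ grows. We find the best guarantee that holds at finite $w$ for all check degrees and alphabet sizes. For variable degree $d_v\ge2$, the belief propagation threshold of the randomly coupled ensemble is at least the potential threshold divided by $\kappa=d_vw^{-d_v}\sum_{i=1}^w i^{d_v-1}$. This constant is optimal for every $d_v$ and $w$: if the chain has length at least $3w$, and the check degree and the number $m$ of bits per symbol both grow, the threshold is asymptotic to the Shannon limit divided by $\kappa$. For the standard protograph ensemble with fixed degrees, we show that the gap to the Shannon limit is at most of order $m^{-1/2}$, and that this order is exact for long chains of sufficiently high rate.

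## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of an LDPC ensemble to its potential threshold, provided that the coupling width $w$ is large [1], [2]. Since $w$ governs both latency and rate loss, it matters how large it has to be. For binary codes, the loss in threshold is bounded by $O(w^{-1/8})$ in [1], and the potential function method [2] improves the exponent to one. In both cases the constants depend on the ensemble.

Density evolution (DE) for codes over the general linear group on the binary erasure channel (BEC) is due to Rathi and Urbanke [3]. Graell i Amat, Andriyanova and Piemontese [4] studied the coupled codes. They showed that decoding succeeds below the potential threshold if $w>mK/(2\Delta E)$, where $K$ bounds a Hessian and $\Delta E$ is the energy gap. They also observed numerically, for a protograph ensemble, that the threshold moves toward the Shannon limit as $m$ grows. The extended version [5] treats the existence of the potential function as a hypothesis. Zhang *et al.* [6] later constructed it for all degrees and all $m$, and Lyu and He [7] proved saturation for codes over finite fields on symmetric channels. All these theorems concern sufficiently large $w$.

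In this paper, we determine how far the theorem of [4] can be improved uniformly in $m$ and in the check degree $d_c$. For $d_v\ge2$ and every $w$, we prove that BP decoding attains at least a fraction $1/\kappa$ of the potential threshold, where

$$\kappa=\kappa(d_v,w)=\frac{d_v}{w^{d_v}}\sum_{i=1}^{w}i^{d_v-1}.\tag{1}$$

Neither a Hessian nor an energy gap appears. We then show that long chains with $m,d_c\to\infty$ attain exactly this fraction. For example, for $d_v=w=3$ their threshold tends to $9/14$ of the Shannon limit. Thus a loss of order $1/w$ is real for the nonbinary family as a whole, although a fixed ensemble may converge much faster. Finally, we prove the convergence observed in [4] for the protograph ensemble, and find its order at high rates.

Summing the DE equations along a monotone profile is an idea from [1], [2], [8]. The new step is to replace the Taylor estimate of that sum by a sharp combinatorial inequality (Lemma 3). In our extremal examples a check node behaves like a strong component code, and Proposition 2 is an analogue of results for such codes in [9], [10].

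### A. Notation and Some Definitions

We abbreviate $d=d_v$, assume $2\le d<d_c$, and write $\varepsilon^{\rm Sh}=d/d_c$ for the Shannon limit at the uncoupled design rate. All thresholds are DE thresholds.

A *message* is a random subspace $X$ of $\mathrm{GF}(2)^m$ whose law is invariant under the general linear group. As in [4], we describe it by its complementary cumulative distribution function (CCDF) vector $x$, with $i$th entry $\Pr(\dim X\ge i)$, $1\le i\le m$. The vectors $\mathbf 0$ and $\mathbf 1$ describe the zero space and the whole space. We write $x\preceq x'$ for the entrywise order. In that case the two messages can be coupled so that $X\subseteq X'$, by taking both from one uniformly random flag.

The intersection and the sum of independent messages are denoted by $x\boxdot y$ and $x\boxtimes y$. Both operations are affine and nondecreasing in each argument. We also put

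$$H(x)=\mathbb E\dim X,\qquad \Lambda_s(x)=\mathbb E\,e^{s\dim X}-1 .$$

## II. Density Evolution for the Regular and Coupled Ensembles

### A. The $(d_v,d_c,m)$ Regular Ensemble

Let $p_\varepsilon$ be the CCDF vector of the binomial law $\mathrm{Bin}(m,\varepsilon)$. The DE map [3], [4] is $x\mapsto f(g(x);\varepsilon)$, where

$$f(y;\varepsilon)=p_\varepsilon\boxdot y^{\boxdot(d-1)},\qquad g(x)=x^{\boxtimes(d_c-1)}.$$

We call $x$ *decodable* if its iterates tend to $\mathbf 0$. The following estimates are proved in Appendix A.

**Lemma 1.** *Let $0<s\le\ln2$.*

1. *For all CCDF vectors $x,y$,*
$$\Lambda_s(x\boxdot y)\le\frac{\Lambda_s(x)\Lambda_s(y)}{e^{sm}-1},\qquad 1+\Lambda_s(x\boxtimes y)\le(1+\Lambda_s(x))(1+\Lambda_s(y)).$$
2. *Let $Z$ be the codimension of a sum of independent messages whose dimensions are given and add up to $S$. Then*
$$\Pr(Z>0)\le e^{s(m-S)},\qquad \mathbb Ee^{sZ}\le1+e^{s(m-S)},\qquad \mathbb EZ\le\max(m-S,0)+1.$$

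### B. The $(d_v,d_c,m,L,w)$ Coupled Ensemble

The fixed-point equations of the coupled ensemble are

$$x_t=\frac1w\sum_{j=0}^{w-1}f(y_{t-j};\varepsilon_{t-j}),\qquad y_t=\frac1w\sum_{j=0}^{w-1}g(x_{t+j}),\qquad t\in\mathbb Z.\tag{2}$$

Here $x_t$ and $y_t$ are CCDF vectors, $\varepsilon_t=\varepsilon$ for $1\le t\le L$, and $\varepsilon_t=0$ otherwise. Started from $x_t\equiv\mathbf 1$, the iterates decrease to the largest fixed point, which is nondecreasing in $\varepsilon$. We denote by $\varepsilon^{\rm BP}$ the supremum of the $\varepsilon$ for which this fixed point is zero.

## III. Potential Function and a Proof of Saturation at Finite Width

The quantity $\langle x,y\rangle=H(x\boxdot y)$ is affine in each argument and vanishes when either argument is $\mathbf 0$. It therefore extends to a symmetric bilinear form $xDy^{\mathsf T}$. We use the explicit potential of [6], written in the form of [4].

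**Definition 1.** Let

$$F(y;\varepsilon)=\tfrac1dH(p_\varepsilon\boxdot y^{\boxdot d}),\qquad G(x)=H(x)-\tfrac1{d_c}H(x^{\boxtimes d_c}),\qquad C(x)=\langle x,g(x)\rangle-G(x).$$

The potential function is $U(x;\varepsilon)=C(x)-F(g(x);\varepsilon)$.

Since $H(x\boxdot y)+H(x\boxtimes y)=H(x)+H(y)$, the derivatives of $F$ and $G$ in a direction $\delta$ are $\langle f(y;\varepsilon),\delta\rangle$ and $\langle g(x),\delta\rangle$.

The energy gap is taken over all undecodable states in [4], and over fixed points only in [6]. We treat both versions.

**Definition 2.** The potential threshold $\varepsilon^*$ is the supremum of the $\varepsilon\in[0,1]$ such that $U(x;\varepsilon)\ge0$ for all undecodable CCDF vectors $x\preceq p_\varepsilon$. The threshold $\varepsilon^{\rm fp}$ is the supremum of the $\varepsilon\in[0,1]$ such that $U(x;\varepsilon)\ge0$ for all fixed points of the uncoupled DE.

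A nonzero fixed point is undecodable and lies below $p_\varepsilon$, so $\varepsilon^*\le\varepsilon^{\rm fp}$.

**Lemma 2.** *Let $x\preceq x'$ and $y\preceq y'$.*

1. $\langle x'-x,y'-y\rangle\ge0$.
2. $C(x')-C(x)\le\langle x',g(x')-g(x)\rangle$.
3. *If $y\ne\mathbf 0$, then $F(y;\varepsilon)/\varepsilon$ is positive and nondecreasing on $(0,1]$.*
4. *If $x\preceq f(g(x);\varepsilon)$, then some fixed point at $\varepsilon$ has potential at most $U(x;\varepsilon)$.*

*Proof:* 1) This is also in [6]. Couple $X\subseteq X'$ and, independently, $Y\subseteq Y'$. The spaces $X'\cap Y$ and $X\cap Y'$ lie in $X'\cap Y'$ and intersect in $X\cap Y$. Take dimensions and expectations.

2) Integrating the derivatives of $G$ and $F$ along a segment and using 1) gives

$$G(x')-G(x)\ge\langle g(x),x'-x\rangle,\qquad F(y';\varepsilon)-F(y;\varepsilon)\ge\langle f(y;\varepsilon),y'-y\rangle.\tag{3}$$

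The first inequality is equivalent to 2).

3) Let $Y$ be the intersection of the $d$ messages. By invariance, we may take the channel message to be the span $P$ of the erased coordinates. The dimension of $P\cap Y$ is the number of indices that occur as the last nonzero coordinate of one of its vectors. Hence $dF(y;\varepsilon)=\varepsilon\sum_{i=1}^m\Pr(A_i)$. Here $A_i$ is the event that some vector of $Y$ has last nonzero coordinate $i$ and has all its other nonzero coordinates erased. Each $\Pr(A_i)$ is nondecreasing in $\varepsilon$, and $\Pr(A_1)>0$.

4) Take $x'=f(g(x);\varepsilon)$. By 2) and the second inequality in (3), $U(x';\varepsilon)\le U(x;\varepsilon)$. The iterates of $x$ thus increase to a fixed point, and the potential does not increase along them. ∎

The next lemma is the source of the constant (1). For $z\in\mathbb Z^d$ and $t\in\mathbb Z$, we write $z+t$ for the vector with entries $z_i+t$.

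**Lemma 3.** *Let $\phi:\mathbb Z^d\to[0,\Phi]$ be symmetric and nondecreasing in each argument. Then*

$$\Sigma(\phi):=\sum_{u\in\{1,\dots,w\}^{d-1}}\ \sum_{t\in\mathbb Z}\big[\phi((w,u)+t)-\phi((0,u)+t)\big]\le\Phi\sum_{i=1}^wi^{d-1}.$$

*Proof:* Put $\Psi(z)=\sum_t[\phi(z+t)-\phi(t,\dots,t)]$. If all $|z_i|\le R$, the absolute value of the $t$th term is at most $\phi(t+R,\dots,t+R)-\phi(t-R,\dots,t-R)$, so the series converges absolutely. The function $\Psi$ is symmetric and nondecreasing, and $\Psi(z+1)\le\Psi(z)+\Phi$ by telescoping. Moreover,

$$\Sigma(\phi)=\sum_u[\Psi(w,u)-\Psi(0,u)].$$

Given $u$, let $r=\min_iu_i$, and let $j$ be the first index with $u_j=r$. Define $v\in\{1,\dots,w\}^{d-1}$ by

$$v_i=u_i-r\quad(i<j),\qquad v_j=w-r+1,\qquad v_i=u_i-r+1\quad(i>j).$$

The maximum of $v$ is $w-r+1$, and it is first attained at $j$. So $v$ determines $r$, $j$ and $u$, and the map $u\mapsto v$ is a bijection.

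In the vector $(w,u)-r$, exchange the first entry with the zero that comes from $u_j$. The result is entrywise at most $(0,v)$. Therefore $\Psi(w,u)\le\Psi(0,v)+r\Phi$. Summing over $u$ gives

$$\Sigma(\phi)\le\Phi\sum_u\min_iu_i=\Phi\sum_{r=1}^w(w-r+1)^{d-1}.\qquad∎$$

We can now state the first half of our main result.

**Theorem 1.** *Let $2\le d_v<d_c$ and $m,L,w\ge1$. If $\kappa\varepsilon<\varepsilon^{\rm fp}$, then (2) has no nonzero fixed point. Hence*

$$\varepsilon^{\rm BP}\ge\varepsilon^{\rm fp}/\kappa\ge\varepsilon^*/\kappa .$$

*Proof:* Suppose that (2) has a nonzero fixed point. Consider the one-sided system, in which $\varepsilon_t=\varepsilon$ for all $t\ge1$, and iterate it from $x_t\equiv\mathbf 1$. Every iterate is nondecreasing in $t$ and dominates the given fixed point. The limit is a nonzero fixed point $(x_t)$ that is nondecreasing in $t$ and vanishes for $t\le0$. Then $x=\lim_{t\to\infty}x_t$ is a nonzero fixed point of the uncoupled DE.

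Put $g_t=g(x_t)$ and

$$\phi(z)=H(p_\varepsilon\boxdot g_{z_1}\boxdot\cdots\boxdot g_{z_d}).$$

This function satisfies the hypotheses of Lemma 3 with $\Phi=dF(g(x);\varepsilon)$. We obtain

$$\begin{aligned}
C(x)&\le\sum_t\langle x_t,g_t-g_{t-1}\rangle\\
&\le\frac1w\sum_t\langle f(y_{t+1};\varepsilon),g_{t+w}-g_t\rangle\\
&=w^{-d}\,\Sigma(\phi)\ \le\ \kappa F(g(x);\varepsilon).
\end{aligned}$$

The first line is Lemma 2.2, summed over $t$. For the second, bound $x_t$ by $\frac1w\sum_jf(y_{t-j};\varepsilon)$, use Lemma 2.1, and regroup the nonnegative terms. For the third, expand $y_{t+1}=\frac1w\sum_{i=1}^wg_{t+i}$ in each of the $d-1$ factors of $f$ and apply Lemma 3.

Now let $\kappa\varepsilon<\varepsilon'\le1$. By Lemma 2.3, $F(g(x);\varepsilon')>\kappa F(g(x);\varepsilon)$, so $U(x;\varepsilon')<0$. Since $\kappa\ge1$, we also have $x\preceq f(g(x);\varepsilon')$. By Lemma 2.4, there is a fixed point of negative potential at every such $\varepsilon'$. Hence $\varepsilon^{\rm fp}\le\kappa\varepsilon$. ∎

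## IV. Optimality of the Constant $\kappa$

In this section $d$ is fixed and $n=\min(m,d_c)$ tends to infinity. The total dimension entering a check node is then concentrated, and a check that receives noticeably more than $m$ dimensions returns almost no information. This allows the decoding wave to stop at a front that is one position wide.

We also allow nonuniform windows, as in [11]. That is, the weight $1/w$ of the $j$th term of both sums in (2) may be replaced by $\nu_j$, where $\nu$ is a probability vector on $\{0,\dots,w-1\}$. Let $J_1,\dots,J_d$ be independent with law $\nu$, and put

$$\kappa_\nu=d\,\min\{\Pr(J_1=\min_iJ_i),\ \Pr(J_1=\max_iJ_i)\}\in[1,d].$$

For the uniform window, $\kappa_\nu=\kappa$. Thus $\kappa$ is the mean number of edges that a variable node sends to its leftmost check position.

**Proposition 1.** *For every window $\nu$ and every $L\ge3w$,*

$$\varepsilon^{\rm BP}\le\frac{\varepsilon^{\rm Sh}}{\kappa_\nu}\Big(1+O\big(\sqrt{(\ln n)/n}\big)\Big)\qquad\text{as }n\to\infty,$$

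*where the implied constant depends only on $d$.*

*Proof:* Set

$$\gamma=4\sqrt{\frac{d\ln n}{n}},\qquad \pi=\Big(1-\frac1n\Big)^{d-1}\frac{\kappa_\nu}{d},\qquad \varepsilon=\frac{1+\gamma}{(d_c-1)\pi}.$$

For large $n$ we have $\gamma\le1$ and $\varepsilon\le3d/d_c\le1$. Hence $\tau:=\varepsilon+1/m\le4d/n$.

Let $T=\{w,\dots,L\}$. We show by induction on the iterations that every check message from a position in $T$ is the whole space with probability at least $1-1/n$. This holds initially, and it implies $\varepsilon^{\rm BP}\le\varepsilon$.

An edge of a check at $t\in T$ leads to a variable node at $t-J_1\in[1,L]$. The other checks of that node are at the positions $t-J_1+J_i$. If $t+w-1\le L$, they all lie in $T$ when $J_1$ is minimal. Otherwise $t-w+1\ge w$, and they all lie in $T$ when $J_1$ is maximal. With probability at least $\pi$, the variable node therefore forwards its channel message unchanged. So the new iterate satisfies $x_t\succeq\pi p_\varepsilon$.

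Let $S$ be the total dimension of $d_c-1$ independent messages with CCDF vector $\pi p_\varepsilon$. Its mean is $(1+\gamma)m$, and the second moments of its terms add up to at most $(1+\gamma)m(1+m\varepsilon)\le2m^2\tau$. Take $s=\gamma/(2m\tau)\le1/2$. By Lemma 1.2 and the bound $e^{-a}\le1-a+a^2/2$ for $a\ge0$, the sum of the messages is a proper subspace with probability at most

$$\mathbb Ee^{s(m-S)}\le e^{-s\gamma m+s^2m^2\tau}=e^{-\gamma^2/(4\tau)}\le1/n.\qquad∎$$

The potential thresholds suffer no such loss. The next proposition is proved in Appendix B.

**Proposition 2.** *As $n\to\infty$, $\varepsilon^{\rm fp}\ge(1-o(1))\varepsilon^{\rm Sh}$. If in addition $m/d_c\to0$, then $\varepsilon^*\ge(1-o(1))\varepsilon^{\rm Sh}$.*

**Theorem 2.** *Fix $d_v\ge2$ and $w\ge1$, and use the uniform window. Then, uniformly in $L\ge3w$,*

$$\lim_{\min(m,d_c)\to\infty}\frac{\varepsilon^{\rm BP}}{\varepsilon^{\rm Sh}}=\frac1\kappa .$$

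*Moreover, for each $L\ge3w$,*

$$\inf_{m,d_c}\frac{\varepsilon^{\rm BP}}{\varepsilon^*}=\inf_{m,d_c}\frac{\varepsilon^{\rm BP}}{\varepsilon^{\rm fp}}=\frac1\kappa .$$

*Proof:* Theorem 1 and Proposition 1 give $\varepsilon^*\le\varepsilon^{\rm fp}\le\kappa\varepsilon^{\rm BP}\le(1+o(1))\varepsilon^{\rm Sh}$. The first part of Proposition 2 gives the limit. The second part, applied with $d_c=m^2$, gives the two infima. ∎

**Corollary 1.** *Fix $d_v\ge2$ and let $L\ge3w$.*

1. *For the uniform window and $0<\delta<1$, the bound $\varepsilon^{\rm BP}\ge(1-\delta)\varepsilon^*$ holds for all $m$ and $d_c$ if $w\ge d_v/(2\delta)$. It fails for some $m$ and $d_c$ if $w<(1-\delta)d_v/(2\delta)$.*
2. *For every window of width $w$,*
$$\limsup_{n\to\infty}\frac{\varepsilon^{\rm BP}}{\varepsilon^{\rm Sh}}\le\Big(1+\frac{2(d_v-1)}{d_vw}\Big)^{-1}.$$

*Proof:* 1) The trapezoid and midpoint inequalities for the convex function $a^{d-1}$ give $1+\frac d{2w}\le\kappa\le(1+\frac1{2w})^d$. In particular, $1/\kappa\ge1-\frac d{2w}$. Now apply Theorem 2.

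2) Let $a_j=\sum_{i\ge j}\nu_i$, so that $\Pr(J_1=\min_iJ_i)=\sum_ja_j^{d-1}(a_j-a_{j+1})$. For $a\ge b\ge0$, comparing derivatives in $a$ shows that

$$d\,a^{d-1}(a-b)\ge a^d-b^d+\tfrac{2(d-1)}d\,(a^{d/2}-b^{d/2})^2 .$$

Sum this over the $w$ pairs $(a_j,a_{j+1})$ and use the Cauchy–Schwarz inequality. The maximum is handled in the same way. Hence $\kappa_\nu\ge1+\frac{2(d-1)}{dw}$, and Proposition 1 applies. ∎

Table I lists values of the optimal constant.

**Table I.** The fraction $1/\kappa$ of the potential threshold guaranteed at width $w$.

| $d_v$ | $1/\kappa$ | $w=2$ | $w=3$ | $w=8$ | $w=16$ |
|---|---|---|---|---|---|
| 2 | $w/(w+1)$ | 0.667 | 0.750 | 0.889 | 0.941 |
| 3 | $2w^2/((w+1)(2w+1))$ | 0.533 | 0.643 | 0.837 | 0.913 |
| 4 | $w^2/(w+1)^2$ | 0.444 | 0.563 | 0.790 | 0.886 |

## V. Results for the $(d_v,d_c,m,L)$ Ensemble

The thresholds tabulated in [4] belong to the protograph ensemble of [1], with $d_c=kd$ for an integer $k\ge2$. The protograph has $k$ variable nodes at each position $t\in[1,L]$ and one check node at each position in $[1,L+d-1]$. Every variable node at $t$ is joined to the checks $t,\dots,t+d-1$.

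DE assigns one CCDF vector to each directed edge. A variable node sends the $\boxdot$ of $p_\varepsilon$ and its other inputs, and a check node sends the $\boxtimes$ of its other inputs. Let $\varepsilon^{\rm P}$ be the supremum of the $\varepsilon$ for which zero is the only fixed point.

Here a variable node sends exactly one edge to its leftmost check, so the loss of Section IV disappears. The fluctuations in the number of erasures remain, and at high rates they determine the gap. The proof is in Appendix C.

**Theorem 3.** *Fix $d_v\ge2$ and $k\ge2$, and let $R=1-1/k$. For all sufficiently large $m$, the following hold.*

1. *For every $L$,*
$$\varepsilon^{\rm P}\ge\varepsilon^{\rm Sh}\big(1-(2+\ln d_c)\sqrt{R/m}\big).$$
2. *If $(d_v-1)k(4/5)^{k-1}\le1/25$ and $L\ge m$, then*
$$\varepsilon^{\rm P}\le\varepsilon^{\rm Sh}\big(1-0.01\sqrt{R/m}\big).$$

Part 1 covers all degree pairs tabulated in [4]. For $d_v=3$, the condition in part 2 holds when $k\ge35$. We have not proved part 2 for the tabulated values $k\le5$.

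## VI. Conclusions

For regular randomly coupled codes over the general linear group on the BEC, the largest fraction of the potential threshold that width $w$ guarantees for all $m$, $d_c$ and $L$ is exactly $1/\kappa(d_v,w)$. The worst case is approached by high-rate codes with large alphabets, and for these codes no window of width $w$ avoids a loss of order $1/w$. The protograph ensemble does approach the Shannon limit as $m$ grows. For long chains of sufficiently high rate, its gap has exact order $m^{-1/2}$.

## Appendix A: Proof of Lemma 1

1) The bound for $\boxtimes$ follows from $\dim(X+Y)\le\dim X+\dim Y$.

For $\boxdot$, put $\zeta=e^s\le2$ and condition on both dimensions. Generate $Y$ from the whole space by passing repeatedly to a uniformly random hyperplane. Suppose that the current space has dimension $r$ and meets $X$ in dimension $i$. The next intersection has dimension $i'=i$ with probability $q(2)$, where

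$$q(\zeta)=\frac{\zeta^{r-i}-1}{\zeta^r-1},$$

and has dimension $i'=i-1$ otherwise. The function $q$ is nonincreasing on $(1,\infty)$. Therefore

$$\mathbb E\zeta^{i'}-1\le q(\zeta)\zeta^i+(1-q(\zeta))\zeta^{i-1}-1=(\zeta^i-1)\frac{\zeta^{r-1}-1}{\zeta^r-1}.$$

The factors telescope to $(\zeta^{\dim X}-1)(\zeta^{\dim Y}-1)/(\zeta^m-1)$. Now average over the dimensions.

2) A fixed nonzero linear functional vanishes on a message of dimension $i$ with probability $(2^{m-i}-1)/(2^m-1)\le2^{-i}$. Exactly $2^Z-1$ nonzero functionals vanish on the sum, so $\mathbb E2^Z\le1+2^{m-S}$. Markov's inequality gives $\Pr(Z>0)\le\min(1,2^{m-S})\le e^{s(m-S)}$. The other two bounds follow from Jensen's inequality, applied to the concave subadditive function $a^{s/\ln2}$ and to $\log_2a$. ∎

## Appendix B: Proof of Proposition 2

Fix $\alpha\in(0,1)$ and put $\varepsilon=\alpha d/d_c$. Let $x\preceq p_\varepsilon$ be undecodable, and write

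$$y=g(x),\qquad \mu=d_cH(x)/m\le d,\qquad V_j=H(p_\varepsilon\boxdot y^{\boxdot j}).$$

All error terms below are uniform in $x$. By Definition 1,

$$U(x;\varepsilon)=\frac{H(x^{\boxtimes d_c})}{d_c}-H(x)+\langle x,y\rangle-\frac{V_d}d.\tag{4}$$

*Step 1: $\mu\ge1-o(1)$.* Fix $\gamma\in(0,1)$ and suppose that $\mu\le1-\gamma$. Choose a constant $K$ with $2Kd\,e^{K(1-\gamma/2)}\le(e^K-1)/2$, and put $s=K/m$. Then $\Lambda_s(p_\varepsilon)=(1+o(1))K\varepsilon$. Since $e^{si}-1-si$ increases with $i\ge0$,

$$\Lambda_s(x)-sH(x)\le\Lambda_s(p_\varepsilon)-K\varepsilon=o(1/d_c).$$

So $\lambda:=d_c\Lambda_s(x)\le K(1-\gamma/2)$ for large $n$. Using $f(y;\varepsilon)\preceq p_\varepsilon\boxdot y$, Lemma 1.1 and $e^\lambda-1\le\lambda e^\lambda$, we get

$$d_c\Lambda_s(f(y;\varepsilon))\le2Kd\,\frac{e^\lambda-1}{e^K-1}\le\frac\lambda2 .$$

Iterating shows that $x$ is decodable, a contradiction.

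*Step 2: concentration.* Since $x\preceq p_\varepsilon$, the total dimension of at most $d_c$ independent copies of $x$ has variance at most $d_cm\varepsilon(1+m\varepsilon)=o(m^2)$. Step 1 and Lemma 1.2 therefore give

$$H(x^{\boxtimes d_c})=(1-o(1))m.\tag{5}$$

They also show that if $\mu\ge1+\gamma$ for a fixed $\gamma>0$, then $y$ is the whole space with probability $1-o(1)$.

*Step 3: fixed points.* If $x$ is a fixed point, then $H(x)=V_{d-1}$ and $\langle x,y\rangle=V_d$. By Lemma 2.1, the differences $V_j-V_{j+1}=\langle p_\varepsilon\boxdot y^{\boxdot j},\mathbf 1-y\rangle$ are nonincreasing in $j$. Hence $dV_{d-1}\le V_0+(d-1)V_d$, where $V_0=m\varepsilon$. Now (4) and (5) give

$$U(x;\varepsilon)\ge\frac m{d_c}(1-\alpha-o(1))>0 .$$

Thus $\varepsilon^{\rm fp}\ge\alpha\varepsilon^{\rm Sh}$ for large $n$.

*Step 4: all undecodable vectors, when $m/d_c\to0$.* Let $q$ be the probability that the message $y$ contains a fixed nonzero vector. Dimensions of two or more contribute at most $(m\varepsilon)^2=o(m/d_c)$ to $H(p_\varepsilon)$, and hence to $H(x)$. Consequently

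$$\langle x,y\rangle=qH(x)+o(m/d_c),\qquad V_j=m\varepsilon q^j+o(m/d_c).$$

Substituting into (4) and using (5),

$$\frac{d_c}mU(x;\varepsilon)=q-\alpha q^d-(\mu-1)(1-q)+o(1).$$

By the last sentence of Step 2, $(\mu-1)(1-q)\le o(1)$. The vector $f(y;\varepsilon)\preceq p_\varepsilon$ is also undecodable, so Step 1 gives $\alpha dq^{d-1}\ge1-o(1)$, and hence $q\ge1/d-o(1)$. The right-hand side is therefore at least $(1-\alpha)/d-o(1)$. Thus $\varepsilon^*\ge\alpha\varepsilon^{\rm Sh}$ eventually. ∎

## Appendix C: Proof of Theorem 3

For a constant $\theta$, put $\varepsilon=(1-\theta\sqrt{R/m})/k$ and $s=1/\sqrt{Rm}$. Let $N_1,\dots,N_k$ be independent $\mathrm{Bin}(m,\varepsilon)$ variables with sum $N$. By the central limit theorem, $s(m-N)$ converges in law to $\theta+\xi$ as $m\to\infty$, where $\xi$ is standard normal. Expanding the binomial moment generating function also gives

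$$\mathbb Ee^{\pm s(m-N)}\to e^{\pm\theta+1/2}.\tag{6}$$

In each part we assign a *home* check to every variable position. The edges from a position to its home check are *home edges*, and all other edges are *inner edges*.

*Part 1.* Take $\theta=2+\ln d_c$, and let check $t$ be the home of position $t$. Put $M=\mathbb Ee^{sN_1}$ and $\rho=M/(e^{sm}-1)$. By (6), $3M^k/(e^{sm}-1)\le1/d_c$ for large $m$. Since $k\ge2$, it follows that $\rho\to0$.

Consider any fixed point, and call a message *small* if $\Lambda_s\le1/d_c$. We use Lemma 1.1 throughout.

Suppose that the inner messages sent by all positions before $t$ are small. Then the messages from check $t$ to position $t$ satisfy $\Lambda_s\le M^{k-1}(1+1/d_c)^{d_c}\le3M^{k-1}$. So the inner messages sent by position $t$ are small. By induction this holds for every $t$.

Next, suppose that all inputs of check $t+1$ are small, as is the case for $t=L$. Its outputs then satisfy $\Lambda_s\le2$. So the home messages sent by position $t$ satisfy $\Lambda_s\le2\rho$, and all inputs of check $t$ are small. By downward induction, all variable messages are small.

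Finally, let $\lambda\le1/d_c$ be the largest value of $\Lambda_s$ among the variable messages. Then $\lambda\le\rho(e^{d_c\lambda}-1)\le2\rho d_c\lambda$, which forces $\lambda=0$ for large $m$.

*Part 2.* Take $\theta=0.01$. A position $t\le L/2$ has home $t$ and *depth* $t$. A position $t>L/2$ has home $t+d-1$ and depth $L+1-t$. The $d-1$ checks in the middle are not the home of any position.

To a variable message we attach $a=\mathbb Ee^{-s\dim}\le1$, and to a check message we attach $b=\mathbb Ee^{s\,\mathrm{codim}}\ge1$. Put $\beta=\mathbb Ee^{-sN_1}$. Intersecting with a subspace lowers the dimension by at most its codimension. Together with Lemma 1.2, this gives

$$a_{\rm out}\le\beta\prod b_{\rm in},\qquad b_{\rm out}\le1+e^{sm}\prod a_{\rm in}.\tag{7}$$

Let $\eta=2(4/5)^{k-1}$ and $B=(1+\eta)^{d-1}$. The hypothesis gives $B^k\le e^{0.08}$ and $\eta\le1/2$. By (6), $\beta=e^{-\Theta(\sqrt m)}$, and $e^{sm}(\beta B)^k\le2$ for large $m$.

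Start with all inner check messages equal to $\mathbf 1$, and repeat the following round:

- Update the home variable messages.
- In order of increasing depth, update the home check messages and then the inner variable messages.
- Update the inner check messages.

A round is a continuous monotone map, so the messages decrease to a DE fixed point. We show that a round preserves the bound $b\le1+\eta$ on inner check messages, and that inner variable messages always have $a\le4/5$. The limit is then nonzero, which proves part 2.

By (7), home variable messages have $a\le\beta B$. Let $u_\ell$ be the largest $a$ among the inner variable messages of depth $\ell$.

Consider such a message of depth one, sent by the first of the $k$ nodes at its position. Let $W_i$ be the total codimension of the inner inputs used by node $i$. These variables are independent of each other and of the erasure counts $N_i$, and $\mathbb Ee^{sW_i}\le B$. Node $i\ge2$ sends dimension at least $N_i-W_i$ to the home check. If the reply to node 1 has codimension $Z$, the outgoing dimension is at least $\max(0,N_1-W_1-Z)$. Apply Lemma 1.2 conditionally, and use the concavity of $\min(1,\cdot)$ twice:

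$$u_1\le\mathbb E\min\big(1,\ e^{s(W_1-N_1)}+e^{s(m-N+\sum_iW_i)}\big)\le\beta B+\mathbb E\min\big(1,B^ke^{s(m-N)}\big).$$

The right-hand side is at most $\psi(0.09)+o(1)$, where $\psi(c)=\mathbb E\min(1,e^{c+\xi})$. We have $\psi(0)=\frac12+e^{1/2}\Pr(\xi>1)<0.762$ and $\psi'\le(2\pi)^{-1/2}<0.4$. Hence $u_1\le4/5$ for large $m$.

For $\ell\ge2$, the inputs that determine a home check message include $k-1$ home messages and $k$ inner messages of depth $\ell-1$. If $u_{\ell-1}\le4/5$, then (7) gives

$$u_\ell\le\beta B+e^{sm}(\beta B)^ku_{\ell-1}^k\le2\beta+\tfrac12u_{\ell-1}.$$

So $u_\ell\le\min(4/5,\ 4\beta+2^{1-\ell})$ for all $\ell$.

It remains to update the inner check messages. At a home check, the inputs include $k$ home messages and at least $k-1$ inner messages. Thus $b\le1+2(4/5)^{k-1}=1+\eta$. At a middle check, there are $d_c-1\ge k+1$ inputs, all of depth at least $m/2-d$. Each has $a\le5\beta$ for large $m$, so

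$$b\le1+e^{sm}(5\beta)^{k+1}=1+o(1)\le1+\eta.\qquad∎$$
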